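# Gap-Dependent Regret of Thompson Sampling for General Policy Classes: A Characterization by the Star Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-armed and linear bandits, Thompson sampling is known to benefit from a gap between the best action and the rest. Does it still do so when the only structure is that the optimal policy belongs to a given class? At this level of generality, existing analyses give regret of order $\sqrt T$. We answer the question for Bayesian regret with i.i.d. contexts. Unmodified Thompson sampling has polylogarithmic regret, uniformly over context distributions and priors with gap $\Delta$, if and only if the policy class has finite star number $\mathfrak s$. Otherwise, no algorithm beats $\sqrt T$.

With two actions, the regret is $\widetilde O(\mathfrak s/\Delta)$. This is optimal up to logarithmic factors for every class, and it removes the reward-model complexity from the best previous star number bound for any algorithm. With more actions, the regret is $\widetilde O(\mathfrak s^2/\Delta)$, and three actions already force this quadratic dependence.

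## 1 Introduction

When does sampling from the posterior explore as little as a problem allows? We study this question for contextual bandits with a general class of policies.

Thompson sampling (Thompson, 1933) draws an environment from the posterior and plays the action that is best for that environment. Its theory has two main branches. Information-theoretic arguments apply to arbitrary priors and give Bayesian regret of order $\sqrt T$ (Russo and Van Roy, 2016; Neu et al., 2022). Gap-dependent arguments give logarithmic or polylogarithmic regret, but they use independent arms, finitely supported priors, or linear rewards (Agrawal and Goyal, 2012; Kaufmann et al., 2012; Gopalan et al., 2014; Hamidi and Bayati, 2020).

Simple problems fall between the two. Suppose one treatment is better below an unknown value of a biomarker, another is better above it, and the response curves are otherwise arbitrary. The policies are thresholds, yet the reward functions form a class too large to be learned. Even with a constant gap, we know of no earlier bound for Thompson sampling under an arbitrary prior that improves on $\sqrt T$ here.

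We address three questions.

1. For which policy classes does Thompson sampling have polylogarithmic regret under every prior with a gap?
2. Must it pay for the complexity of the reward model?
3. Can a different algorithm do substantially better?

### 1.1 Overview of Results

#### 1.1.1 Bayesian Contextual Bandit Setup

Let $\mathcal X$ be a context space, $\mathcal A$ a set of $A\ge2$ actions, and $\Pi\subseteq\mathcal A^{\mathcal X}$ a class of at least two policies. An *environment* $\omega$ specifies a reward distribution on $[0,1]$ for each pair $(x,a)$, with mean $f_\omega(x,a)$. It also specifies an optimal policy $\pi_\omega\in\Pi$, so that $\pi_\omega(x)\in\arg\max_a f_\omega(x,a)$ for all $x$. We assume nothing else about the reward model.

Nature draws $\omega$ from a prior known to the learner. Write $f^\star=f_\omega$ and $\pi^\star=\pi_\omega$. Contexts $x_1,x_2,\dots$ are drawn i.i.d. from a distribution $\mathcal D$, independently of $\omega$. In round $t$ the learner sees $x_t$, selects $a_t$, and observes a fresh reward $y_t$ for $(x_t,a_t)$. The *Bayesian regret* over $T\ge2$ rounds is
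$$
\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\big(f^\star(x_t,\pi^\star(x_t))-f^\star(x_t,a_t)\big).
$$
Let $\mathrm{gap}(x)=f^\star(x,\pi^\star(x))-\max_{a\ne\pi^\star(x)}f^\star(x,a)$. The prior *has gap* $\Delta>0$ if $\mathrm{gap}(x)\ge\Delta$ almost surely over $\omega$ and $x\sim\mathcal D$.

#### 1.1.2 A Characterization

The relevant parameter is the star number of Hanneke and Yang (2015), in the strong multi-action form of Foster et al. (2021).

**Definition 1 (Star number).** A *star* of size $m$ consists of distinct pairs $(x^1,a^1),\dots,(x^m,a^m)$, a center $\pi_0\in\Pi$, and witnesses $\pi_1,\dots,\pi_m\in\Pi$ such that
$$
\pi_i(x^i)=a^i\ne\pi_0(x^i),\qquad \pi_i(x^j)=\pi_0(x^j)\ \text{ whenever }x^j\ne x^i .
$$
The star number $\mathfrak s$ is the supremum of the sizes of stars.

**Theorem (informal).** *If $\mathfrak s<\infty$, Thompson sampling has polylogarithmic regret for every context distribution and every prior with a gap. If $\mathfrak s=\infty$, the worst-case regret of every algorithm is $\Omega(\sqrt T)$.*

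We also determine how the regret depends on $\mathfrak s$. The answer changes between two and three actions. In the table, all bounds ignore factors polylogarithmic in $A$ and $T$.

| Actions | Thompson sampling | Lower bound for all algorithms |
|---|---|---|
| $A=2$ | $\mathfrak s/\Delta$ | $\mathfrak s/\Delta$, for every class |
| $A\ge3$ | $\mathfrak s^2/\Delta$ | $\mathfrak s^2/\Delta$, for some classes |

### 1.2 Additional Notation

We write $\ell=\log_2(4AT)$. Other logarithms are natural unless marked. The notation $O(\cdot)$ hides universal constants, and $\widetilde O(\cdot)$ also hides powers of $\ell$. The history after $t$ rounds is $\mathcal H_t$, and $\rho(\pi,\pi')=\mathbb P_{x\sim\mathcal D}(\pi(x)\ne\pi'(x))$. Entropy and mutual information are denoted by $H$ and $I$.

Let $\Gamma_T$ be the logarithm of the largest number of restrictions of $\Pi$ to $T$ contexts, and let $d_{\rm N}$ be the Natarajan dimension of $\Pi$. Then $\Gamma_T\le\log|\Pi|$, and Natarajan's (1989) lemma gives $\Gamma_T\le d_{\rm N}\log(TA^2)$. A Natarajan-shattered set carries a star, so $d_{\rm N}\le\mathfrak s$.

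We assume that the sets and selections used below are measurable. For countable $\mathcal X$ this needs no argument.

### 1.3 Organization

Section 2 states the results and compares them with earlier work. Section 3 lists remaining questions. All proofs are in the appendices.

## 2 Regret Guarantees

### 2.1 The Algorithm

In round $t$, Thompson sampling draws $\omega_t$ from the conditional law of $\omega$ given $\mathcal H_{t-1}$ and plays $a_t=\pi_{\omega_t}(x_t)$. It uses no knowledge of $\mathcal D$, $\Delta$ or $T$. The epochs that appear later belong only to the analysis.

### 2.2 Disagreement-Based Guarantees

Our first bound adapts to the context distribution. Define
$$
\theta=1\vee\sup_{b\in\Pi}\ \sup_{1/T\le r\le1}\ \frac{\mathbb E_{x\sim\mathcal D}\big|\{\pi(x):\pi\in\Pi,\ \rho(\pi,b)\le r\}\setminus\{b(x)\}\big|}{r}.
$$
For two actions this is the disagreement coefficient from active learning, maximized over centers. In general it counts the alternative actions proposed by nearby policies, and it is at most $A-1$ times the usual coefficient.

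**Theorem 1.** *For every $\Pi$, every $\mathcal D$, and every prior with gap $\Delta$, Thompson sampling satisfies*
$$
\mathrm{BR}_T=O\!\left(\frac{\theta\,(\Gamma_T+\ell)\,\ell^2}{\Delta}\right).
$$

The prior may correlate rewards arbitrarily across contexts and actions, and it need not have atoms. Only the policies enter the bound.

**Example.** For homogeneous halfspaces in $\mathbb R^p$ and isotropic log-concave $\mathcal D$, Balcan and Long (2013) show that $\theta=O(\sqrt p\,\ell)$. The regret is then $\widetilde O(p^{3/2}/\Delta)$, whether or not the rewards are linear.

### 2.3 Distribution-Free Guarantees

We show that $\theta\le6\mathfrak s$ for every $\mathcal D$ (Lemma A.2). Theorem 1 therefore has the following consequence.

**Corollary 2.** *For every $\mathcal D$ and every prior with gap $\Delta$, Thompson sampling satisfies $\mathrm{BR}_T=O(\mathfrak s\,d_{\rm N}\,\ell^3/\Delta)$. In particular, $\mathrm{BR}_T=O(\mathfrak s^2\ell^3/\Delta)$.*

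Our second bound has no capacity factor such as $d_{\rm N}$. Write $g_\pi(x,a)=\mathbf 1\{\pi(x)=a\}$.

**Definition 2 (Graph star number).** The graph star number $\mathfrak g$ is the supremum of those $m$ for which there are $w_1,\dots,w_m\in\mathcal X\times\mathcal A$ and $\pi_0,\dots,\pi_m\in\Pi$ such that, for $1\le i,j\le m$, we have $g_{\pi_i}(w_j)\ne g_{\pi_0}(w_j)$ exactly when $i=j$.

Every star gives such a configuration, so $\mathfrak s\le\mathfrak g$. With two actions, the two indicators at a context change together, and hence $\mathfrak g=\mathfrak s$.

**Theorem 3.** *For every $\Pi$, every $\mathcal D$, and every prior with gap $\Delta$, Thompson sampling satisfies*
$$
\mathrm{BR}_T=O\!\left(\frac{\mathfrak g\,\ell^4}{\Delta}\right).
$$
*In particular, $\mathrm{BR}_T=O(\mathfrak s\,\ell^4/\Delta)$ when $A=2$.*

Thresholds have $\mathfrak s=2$, so the regret in the introductory example is $O(\log^4(T)/\Delta)$.

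**Optimality.** The next result holds for every class. Here and in Theorem 6, the algorithm may know both the prior and $\mathcal D$.

**Theorem 4.** *Fix $\Pi$, an integer $1\le m\le\mathfrak s$, and $\Delta\in(0,1/4]$. There are a distribution $\mathcal D$ and a prior with gap $\Delta$ such that, for every $T$, every algorithm satisfies*
$$
\mathrm{BR}_T\ge\frac{m}{64\Delta}\log\Big(1+\frac{8\Delta^2T}{m^2}\Big).
$$

Once $T\ge\mathfrak s^2/\Delta^2$, Thompson sampling thus attains the optimal worst-case Bayesian regret for every two-action class, up to a factor $O(\ell^3)$.

If $\mathfrak s=\infty$ and $T\ge\Delta^{-2}$, taking $m=\lceil\Delta\sqrt T\rceil$ gives $\mathrm{BR}_T\ge\sqrt T/64$. Together with Corollary 2, this proves the characterization.

**Corollary 5.** *Fix $\Pi$ and $\Delta\in(0,1/4]$, and measure regret in the worst case over $\mathcal D$ and over priors with gap $\Delta$. The following are equivalent.*

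1. *The star number is finite.*
2. *Thompson sampling has Bayesian regret polylogarithmic in $T$.*
3. *Some algorithm has Bayesian regret $o(\sqrt T)$.*

### 2.4 The Price of a Third Action

One might hope that Theorem 3 holds with $\mathfrak s$ in place of $\mathfrak g$ for any number of actions. No algorithm achieves this.

**Theorem 6.** *For all integers $K,d\ge1$, there is a three-action class with $|\Pi|=K2^d+1$ and $\mathfrak s\le\max\{2K,d\}$ that has the following property. For every $\Delta\in(0,1/8]$, there are a distribution $\mathcal D$ and a prior with gap $\Delta$ under which every algorithm satisfies*
$$
\mathrm{BR}_T\ge\frac{Kd}{864\,\Delta}\qquad\text{whenever}\qquad K^2d\le\Delta^2T\le2^{d/2-11}.
$$

Taking $d=2K\ge60$ gives regret $\Omega(\mathfrak s^2/\Delta)$ at a horizon polynomial in $K/\Delta$. More generally, for $d\le 2K$ in the stated range, we have $\mathfrak s\le2K$ and $d_{\rm N}\le\log_2|\Pi|\le2d$. The product $\mathfrak s\,d_{\rm N}$ in Corollary 2 is therefore necessary.

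The construction has a default action and two alternatives. In one hidden region, a parity function determines which alternative beats the default. The other alternative is worse by an amount that exactly cancels this advantage on average. As a result, merely detecting the region requires as many observations as learning the parity.

### 2.5 Discussion

#### 2.5.1 Proof Techniques

The regret of Thompson sampling is a sum of covariances, one for each round and action. We apply the information-ratio argument of Russo and Van Roy (2016) to subsets of these terms. A subset $G$ contributes at most $\sqrt{|G|H_G/2}$, where $H_G$ is the entropy of the optimal-action indicators on $G$ alone.

At the start of each doubling epoch, we partition the terms so that large groups have small entropy. Theorem 1 groups them by distance from a posterior sample. Theorem 3 groups them by posterior probability. In both cases, the regret in an epoch is at most a multiple of the square root of the number of mistakes in the preceding epoch. The gap converts mistakes back into regret, and solving the resulting recursion gives the bounds.

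#### 2.5.2 Related Work

**Gap-dependent bounds for general classes.** The closest work is Foster et al. (2021). For a finite reward class $\mathcal F$, their algorithm AdaCB has frequentist regret $\widetilde O(\underline{\mathfrak s}\,A\log|\mathcal F|/\Delta)$. Here $\underline{\mathfrak s}$ counts stars with distinct contexts, so $\mathfrak s\le(A-1)\underline{\mathfrak s}$. They give a similar bound with the disagreement coefficient. These are the best earlier bounds we know in these parameters, including for Bayesian regret. Ours do not involve $\mathcal F$, and for two actions they have no capacity factor.

The same paper proves an $\Omega(\mathfrak s/\Delta)$ lower bound. Theorem 4 uses their instances, with a change of measure in the manner of Lai and Robbins (1985). Their lower bound involving $\log|\mathcal F|$ uses a class whose star number grows with $\log|\mathcal F|$, so it does not give the superlinear dependence in Theorem 6.

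**Bayesian algorithms.** Beyond the work cited in the introduction, Russo and Van Roy (2013) analyze Thompson sampling through the eluder dimension of the reward class, which is infinite in our threshold example. Bubeck and Sellke (2020) obtain first-order bounds using coordinate entropies and a division of arms into rare and common ones. Atsidakou et al. (2023) prove logarithmic Bayesian regret for an optimistic algorithm, and Sellke and Valiant (2026) prove a competitive bound on the mistakes of Thompson sampling. Averaging over the prior matters, since unmodified Thompson sampling can have poor frequentist regret (Zhang, 2022).

**Entropy of sparse random sets.** Lemma A.3 is a version of an entropy bound of Brakensiek and Guruswami (2025), who adapted Gilmer's (2022) use of unions of independent copies. We include a short proof that also uses independent copies, but works with prediction errors.

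### 2.6 Extensions

**Weaker margin conditions.** Let $\mu(\gamma)=\mathbb P(\mathrm{gap}(x)<\gamma)$, where the probability is over both $\omega$ and $x$. Set
$$
\kappa=\min\{\theta(\Gamma_T+\ell)\ell^2,\ \mathfrak g\,\ell^4\}.
$$

**Proposition 7.** *For every prior and every $\gamma\in(0,1]$, Thompson sampling satisfies $\mathrm{BR}_T\le O(\kappa/\gamma)+\gamma T\mu(\gamma)$.*

For example, if $\mu(\gamma)=O(\gamma^\alpha)$ and $\kappa\le T$, the regret is $O\big(\kappa^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}}\big)$.

**Worst-case environments.** Since the bounds hold for all priors, they yield frequentist guarantees when $\mathcal D$ is known.

**Proposition 8.** *Let $\mathcal X$ be finite, and fix $\mathcal D$, $\Delta$ and $T$. Some algorithm has expected regret $O(\kappa/\Delta)$ in every environment with gap $\Delta$ whose optimal policy lies in $\Pi$.*

## 3 Discussion

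Finite star number is exactly the condition under which Thompson sampling turns a gap into polylogarithmic Bayesian regret for all priors and context distributions. Three quantitative questions remain.

- What is the correct power of $\log T$? For a fixed class with finite star number, our lower bound has one power and our best upper bound has three.
- With three or more actions, what is the optimal rate for each individual class? Up to logarithms, it lies between $\mathfrak s/\Delta$ and $\min\{\mathfrak s\,d_{\rm N},\mathfrak g\}/\Delta$.
- Do the bounds persist when the prior couples the environment to the context distribution?

## A Technical Tools

Let $h$ be the binary entropy function. For $p\in[0,1]$ and $N\ge1$,
$$
h(p)\le p\log(e/p)\le p\log N+1/N. \tag{1}
$$
The second inequality holds because $p\log(e/(pN))$ is maximized at $p=1/N$.

### A.1 A Localized Information Inequality

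Let $q_t(x,a)=\mathbb P(\pi^\star(x)=a\mid\mathcal H_t)$, and define
$$
\delta_t(a)=\mathrm{Cov}\big(g_{\pi^\star}(x_t,a),\,f^\star(x_t,a)\mid\mathcal H_{t-1},x_t\big).
$$
Given $(\mathcal H_{t-1},x_t)$, the action of Thompson sampling is independent of $\omega$ and has law $q_{t-1}(x_t,\cdot)$. Its conditional expected regret in round $t$ is therefore $\sum_a\delta_t(a)$.

Fix $n\ge1$ and let $W=\{n+1,\dots,2n\}\times\mathcal A$. Let $\mathfrak F$ be generated by $\mathcal H_n$, the contexts $x_{n+1},\dots,x_{2n}$, and an auxiliary random seed independent of everything else. For an $\mathfrak F$-measurable set $G\subseteq W$, let
$$
Z_G=\big(g_{\pi^\star}(x_t,a)\big)_{(t,a)\in G},
$$
and let $H_G$ be the entropy of the conditional law of $Z_G$ given $\mathfrak F$.

**Lemma A.1.** *Thompson sampling satisfies*
$$
\mathbb E\Big[\sum_{(t,a)\in G}|\delta_t(a)|\ \Big|\ \mathfrak F\Big]\le\sqrt{|G|\,H_G/2}.
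$$

**Proof.** Fix $n<t\le2n$ and condition on $(\mathfrak F,\mathcal H_{t-1})$. Write $I_t$ for mutual information under this conditioning. The seed and the contexts $x_t,\dots,x_{2n}$ are independent of $(\omega,\mathcal H_{t-1})$. Hence the conditional law of $\omega$ is still the posterior used by the algorithm.

Abbreviate $q_a=q_{t-1}(x_t,a)$, and let $Y_a$ be the reward that action $a$ would produce. Since $a_t$ is conditionally independent of the environment and these rewards,
$$
I_t\big(Z_G;(a_t,y_t)\big)=\sum_aq_a\,I_t(Z_G;Y_a).
$$
Suppose $(t,a)\in G$ and $q_a>0$. The event $\{\pi^\star(x_t)=a\}$ is determined by $Z_G$ and has probability $q_a$. Conditioning on it shifts the mean of $Y_a\in[0,1]$ by $\delta_t(a)/q_a$. Data processing and Pinsker's inequality give
$$
I_t(Z_G;Y_a)\ge2q_a\big(\delta_t(a)/q_a\big)^2 .
$$
If $q_a=0$, then $\delta_t(a)=0$. Thus
$$
I_t\big(Z_G;(a_t,y_t)\big)\ge2\sum_{a:(t,a)\in G}\delta_t(a)^2 .
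$$
Summing over $t$ with the chain rule yields $\mathbb E[\sum_{G}\delta_t(a)^2\mid\mathfrak F]\le H_G/2$. Cauchy–Schwarz completes the proof. ∎

### A.2 Two Consequences of Bounded Star Number

The first lemma extends the bound of Hanneke and Yang (2015) on the disagreement coefficient, up to a constant, so that it counts actions.

**Lemma A.2.** *For every $\mathcal D$, we have $\theta\le6\mathfrak s$.*

**Proof.** Fix $b\in\Pi$ and $r\in(0,1]$. Let $E(x)=\{\pi(x):\rho(\pi,b)\le r\}\setminus\{b(x)\}$. For each $a\in E(x)$, choose a policy $\pi_{x,a}$ within distance $r$ of $b$ that plays $a$ at $x$.

Draw $n=\lfloor1/r\rfloor$ independent contexts $x^1,\dots,x^n$. Call $(i,a)$ *good* if $a\in E(x^i)$ and $\pi_{x^i,a}$ agrees with $b$ at every $x^j$ with $j\ne i$. A repeated context has no good pairs. The good pairs therefore give distinct context-action pairs, and these form a star centered at $b$. Taking expectations,
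$$
\mathfrak s\ge n(1-r)^{n-1}\,\mathbb E|E(x)|\ge\frac{\mathbb E|E(x)|}{2er},
$$
where we used $n\ge1/(2r)$ and $(1-r)^{n-1}\ge(1-1/n)^{n-1}\ge1/e$. Since $\mathfrak s\ge1$, the claim follows. ∎

A family $\mathcal M$ of sets *isolates* a set $Q$ if, for each $i\in Q$, some member of $\mathcal M$ meets $Q$ exactly in $\{i\}$.

**Lemma A.3.** *Let $\mathcal M$ be a family of subsets of $\{1,\dots,m\}$ that isolates no set of more than $s\ge1$ elements. Let $u=1/(2J)$ for a positive integer $J$. If $M$ is a random member of $\mathcal M$ with $\mathbb P(i\in M)\le u$ for all $i$, then*
$$
H(M)\le7su\log^2(em/u).
$$

**Proof.** Fix $S\subseteq\{1,\dots,m\}$. For $i\in S$, let $\varepsilon_i$ be the least error probability for guessing $\mathbf 1\{i\in M\}$ from $M\cap(S\setminus\{i\})$. We first show that
$$
\sum_{i\in S}\varepsilon_i\le6su. \tag{2}
$$

Call $i$ *addable* to $M$ if $i\notin M$ and some $M'\in\mathcal M$ has $M'\cap S=(M\cap S)\cup\{i\}$. Let $u_i=\mathbb P(i\in M)$, and let $v_i$ be the probability that $i$ is addable. Always guessing $0$ has error $u_i$. Guessing $1$ whenever this is consistent with $\mathcal M$ has error $v_i$. Hence $\varepsilon_i\le\min\{u_i,v_i\}$.

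Take $J$ independent copies of $M$. Let $Q$ consist of the elements of $S$ that belong to none of the copies and are addable to at least one. Every copy avoids $Q$, so the set $M'$ witnessing that $i\in Q$ is addable meets $Q$ exactly in $\{i\}$. Thus $\mathcal M$ isolates $Q$, and $|Q|\le s$. On the other hand,
$$
\begin{aligned}
\mathbb P(i\in Q)&=(1-u_i)^J-(1-u_i-v_i)^J\\
&\ge(1-u_i)^J-(1-u_i-\varepsilon_i)^J\\
&\ge J\varepsilon_i(1-2u)^{J-1}\ge J\varepsilon_i/e .
\end{aligned}
$$
Summing over $i$ gives $\sum_{i\in S}\varepsilon_i\le es/J=2esu$, which proves (2).

Now reveal the coordinates of $M$ in a uniformly random order. Given the set $S$ of the first $t$ coordinates, the last of them is uniform in $S$. By (2), its average prediction error is at most $6su/t$. The chain rule, Fano's inequality and (1) give
$$
H(M)\le\sum_{t=1}^m\Big(\frac{6su}{t}\log N+\frac1N\Big)\le6su\log(em)\log N+\frac mN .
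$$
Take $N=m/u$. ∎

## B Proofs for Upper Bounds

Theorems 1 and 3 are the case $\gamma=\Delta$ of Proposition 7, which we now prove.

### B.1 Reduction to a Single Epoch

Define the mistake probability
$$
\Phi_t=\mathbb P\big(a_{t+1}\ne\pi^\star(x_{t+1})\big)=\mathbb E\sum_aq_t(x,a)\big(1-q_t(x,a)\big),
$$
where $x\sim\mathcal D$ is independent of the history. Each $q_t(x,a)$ is a martingale in $t$, and $q(1-q)$ is concave. Hence $\Phi_t$ is nonincreasing.

For $0\le k<\lceil\log_2T\rceil$, put $n=2^k$, and let $R_k$ be the expected regret in rounds $n+1,\dots,2n$. Note that $n<T$. If the last epoch extends past $T$, we let the algorithm continue, which can only increase regret.

**Lemma B.1.** *Suppose $B\ge1$ and $R_k\le\sqrt{B(1+n\Phi_n)}$ for every epoch. Then, for all $\gamma\in(0,1]$,*
$$
\mathrm{BR}_T\le7\ell B/\gamma+\gamma T\mu(\gamma).
$$

**Proof.** A mistake costs at least $\gamma$ unless $\mathrm{gap}(x_t)<\gamma$. For $k\ge1$, each of the $n/2$ rounds of epoch $k-1$ has mistake probability at least $\Phi_n$. Therefore
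$$
n\Phi_n\le2R_{k-1}/\gamma+n\mu(\gamma).
$$
Using $\sqrt{Bz}\le2B/\gamma+\gamma z/8$, we obtain
$$
R_k\le\frac{3B}{\gamma}+\frac{R_{k-1}}4+\frac{\gamma2^k\mu(\gamma)}8 .
$$
Let $R=\sum_kR_k$. Since $R_0\le1$ and $\sum_k2^k\le2T$,
$$
R\le1+\frac{3\ell B}{\gamma}+\frac R4+\frac{\gamma T\mu(\gamma)}4 .
$$
Rearrange and use $\mathrm{BR}_T\le1+R$. ∎

It remains to verify the hypothesis with $B=4\theta\ell(\Gamma_T+\ell)$ and, when $\mathfrak g<\infty$, with $B=O(\mathfrak g\ell^3)$. Fix an epoch $k$, and use the notation of Appendix A.1.

### B.2 Grouping by Distance

Use the auxiliary seed to draw $b\in\Pi$ from the conditional law of $\pi^\star$ given $\mathcal H_n$. Then $\mathbb E\rho(\pi^\star,b)=\Phi_n$.

For $0\le j\le k$, let $r_j=2^j/n$. Let $\mathcal A_j(x)=\{\pi(x):\rho(\pi,b)\le r_j\}$ if this set has at least two elements, and let $\mathcal A_j(x)=\emptyset$ otherwise. These sets increase with $j$. They have the following property:
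$$
a\notin\mathcal A_j(x)\ \text{ and }\ \rho(\pi,b)\le r_j\quad\Longrightarrow\quad g_\pi(x,a)=g_b(x,a). \tag{3}
$$
With $\mathcal A_{-1}(x)=\emptyset$, define
$$
G_j=\{(t,a)\in W:a\in\mathcal A_j(x_t)\setminus\mathcal A_{j-1}(x_t)\}.
$$
Since $r_k=1$, property (3) shows that $\delta_t(a)=0$ for pairs outside all the groups.

**Group sizes.** We have $|\mathcal A_j(x)|\le2|\mathcal A_j(x)\setminus\{b(x)\}|$, and the contexts of the epoch are independent of $b$. Hence
$$
\mathbb E|G_j|\le2n\theta r_j=2\theta\,2^j .
$$

**Group entropies.** Put $p_0=1$, and put $p_j=\mathbb P(\rho(\pi^\star,b)>r_{j-1}\mid\mathfrak F)$ for $j\ge1$. Given $\mathfrak F$, property (3) shows that $Z_{G_j}$ is constant outside an event of probability $p_j$. It takes at most $e^{\Gamma_T}$ values. With $\Lambda=\Gamma_T+\ell$, inequality (1) gives
$$
H_{G_j}\le h(p_j)+p_j\Gamma_T\le\Lambda p_j+1/n .
$$
For $z\ge0$ we have $\sum_{j\ge1}2^j\mathbf 1\{2^{j-1}<z\}\le4z$. Taking $z=n\rho(\pi^\star,b)$ shows that
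$$
\sum_{j=0}^k2^j\,\mathbb Ep_j\le1+4n\Phi_n .
$$

Lemma A.1 and two applications of Cauchy–Schwarz now yield
$$
R_k\le\sum_{j=0}^k\sqrt{\theta2^j\big(\Lambda\,\mathbb Ep_j+1/n\big)}\le\sqrt{(k+1)\,\theta\,\big(\Lambda(1+4n\Phi_n)+2\big)}.
$$
The right side is at most $\sqrt{4\theta\ell\Lambda(1+n\Phi_n)}$, as required.

### B.3 Grouping by Posterior Probability

For $w=(t,a)\in W$, write $g_\pi(w)=g_\pi(x_t,a)$. Let $c(w)$ be a most likely value of $g_{\pi^\star}(w)$ given $\mathfrak F$, and let
$$
u(w)=\min\{q_n(x_t,a),\,1-q_n(x_t,a)\}
$$
be the probability of the other value. Since $\min\{q,1-q\}\le2q(1-q)$, we have $\mathbb E\sum_wu(w)\le2n\Phi_n$.

For $\pi\in\Pi$, let $M_\pi=\{w\in W:g_\pi(w)\ne c(w)\}$. Suppose this family isolates a nonempty set $Q$, with witnesses $(\pi_w)_{w\in Q}$, and choose $w_0\in Q$. On $Q\setminus\{w_0\}$, the function $g_{\pi_{w_0}}$ equals $c$, and each other $g_{\pi_w}$ differs from it only at $w$. By Definition 2, $|Q|\le\mathfrak g+1\le2\mathfrak g$.

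Let $L=\lceil\log_2(nA)\rceil\le\ell$. Partition $W$ into
$$
G_j=\{w:2^{-j-1}<u(w)\le2^{-j}\}\quad(1\le j<L),\qquad G_L=\{w:u(w)\le2^{-L}\}.
$$
Since $|W|=nA$,
$$
\mathbb E\sum_{j=1}^L2^{-j}|G_j|\le1+2\,\mathbb E\sum_wu(w)\le1+4n\Phi_n .
$$

Given $\mathfrak F$, the vector $Z_{G_j}$ and the set $M_{\pi^\star}\cap G_j$ determine each other. Apply Lemma A.3 to each nonempty group, with $u=2^{-j}$ and $s=2\mathfrak g$. Since $\log(enA2^L)\le2\ell$, we get
$$
H_{G_j}\le56\,\mathfrak g\,\ell^2\,2^{-j}.
$$
Lemma A.1 and Cauchy–Schwarz give
$$
R_k\le\sum_{j=1}^L\sqrt{28\,\mathfrak g\,\ell^2\,2^{-j}\,\mathbb E|G_j|}\le\sqrt{112\,\mathfrak g\,\ell^3(1+n\Phi_n)}.
$$
This completes the proof of Proposition 7, and hence of Theorems 1 and 3. ∎

### B.4 Proof of Proposition 8

Replace each observed reward $y$ by a Bernoulli variable with mean $y$. This preserves all means, so it suffices to treat Bernoulli environments. There are then finitely many deterministic $T$-round algorithms.

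By the minimax theorem, the best worst-case regret of a randomized algorithm equals the supremum, over finitely supported priors, of the best Bayesian regret. For each such prior, Thompson sampling achieves $O(\kappa/\Delta)$. ∎

## C Proofs for Lower Bounds

All rewards in this appendix are Bernoulli.

### C.1 Proof of Theorem 4

**Construction.** Take a star of size $m$. Let $\mathcal D$ be the law of $x^i$ for a uniformly random index $i$, so that $\mathcal D(x^i)\ge1/m$.

In environment $0$, the action $\pi_0(x)$ has mean $1/2$ and all other actions have mean $1/2-\Delta$. Environment $i\ge1$ is defined in the same way from $\pi_i$ at every $x\ne x^i$. At $x^i$ it agrees with environment $0$, except that $a^i$ has mean $1/2+\Delta$.

Environment $i$ has gap $\Delta$ and optimal policy $\pi_i$. On the support of $\mathcal D$, it differs from environment $0$ only at $(x^i,a^i)$. The prior gives mass $1/2$ to environment $0$ and mass $1/(2m)$ to each of the others.

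**The lower bound.** Let $P_i$ and $\mathrm{Reg}_i$ be the law of the history and the expected regret in environment $i$. Let $N_i$ count the plays of $(x^i,a^i)$. Let $\phi_i\in[0,1]$ be the average, over rounds, of the probability that the algorithm would play $a^i$ if shown $x^i$, given the history so far. Then
$$
\mathrm{Reg}_0\ge\Delta\sum_i\mathbb E_0N_i\ge\frac{\Delta T}m\sum_i\mathbb E_0\phi_i,\qquad \mathrm{Reg}_i\ge\frac{\Delta T}m\,\mathbb E_i(1-\phi_i).
$$
By the chain rule for relative entropy,
$$
\mathrm{KL}(P_0\|P_i)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\;\mathbb E_0N_i\le16\Delta^2\,\mathbb E_0N_i .
$$
The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that $\int\min\{dP,dQ\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. It implies
$$
\mathbb E_0\phi_i+\mathbb E_i(1-\phi_i)\ge\tfrac12\exp\big(-16\Delta^2\,\mathbb E_0N_i\big).
$$
Average over $i$, apply Jensen's inequality, and use $\mathrm{Reg}_0\le2\,\mathrm{BR}_T$. This gives
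$$
2\,\mathrm{BR}_T\ge\frac{\mathrm{Reg}_0}m+\frac1m\sum_{i=1}^m\mathrm{Reg}_i\ge\frac{\Delta T}{2m}\,e^{-z},\qquad z=\frac{32\Delta\,\mathrm{BR}_T}{m}.
$$
Hence $8\Delta^2T/m^2\le ze^z\le e^{2z}-1$, which rearranges to the claim. ∎

### C.2 Proof of Theorem 6

**Construction.** Let $\mathcal X=\{1,\dots,K\}\times\mathbb F_2^d$ with the uniform distribution, and let $\mathcal A=\{0,+1,-1\}$. Call $\{i\}\times\mathbb F_2^d$ *region $i$*, and write $\chi_v(z)=(-1)^{\langle v,z\rangle}$ for $v\in\mathbb F_2^d$. The class consists of $\pi_0\equiv0$ and the policies
$$
\pi_{i,v}(j,z)=\mathbf 1\{j=i\}\,\chi_v(z).
$$

Action $0$ always has mean $1/2$. In the null environment, both other actions have mean $p=1/2-\Delta$. Environment $(i,v)$ agrees with the null outside region $i$, and inside it
$$
f_{i,v}\big((i,z),a\big)=p+2\Delta\,a\,\chi_v(z),\qquad a=\pm1 .
$$
All these environments have gap $\Delta$, with optimal policies $\pi_0$ and $\pi_{i,v}$ respectively. The prior gives mass $1/2$ to the null and spreads the rest uniformly.

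**The star number.** A witness that is nonzero at one context is nonzero throughout that region. A star centered at $\pi_0$ therefore has at most one context in each region, and at most $2K$ pairs. For a star centered at $\pi_{i,v}$, there are three cases.

- No context of the star lies in region $i$. The center then equals $\pi_0$ on the star, so the size is at most $2K$.
- Exactly one context lies in region $i$. A witness for any other context would agree with the center at this one. It would then have the form $\pi_{i,v'}$, and could not differ from the center outside region $i$. So the star has one context and at most two pairs.
- At least two contexts lie in region $i$. Every witness agrees with the center on one of them, so it has the form $\pi_{i,v_j}$. The contexts are then distinct points $(i,z_j)$ with $\langle v_j+v,z_{j'}\rangle=\mathbf 1\{j=j'\}$. The $z_j$ are linearly independent, so the size is at most $d$.

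**The region is hard to detect.** We use the second-moment method for mixtures (see Ingster and Suslina, 2003). Let $N=\lfloor d/(54\Delta^2)\rfloor$. Since $\Delta\le1/8$, we have $N\ge1$ and $N\ge d/(108\Delta^2)$.

Fix $i$ and work under the null law $P_0$. Let $z_t$ be the second coordinate of $x_t$. Let $\iota_t$ indicate that round $t$ is one of the first $N$ rounds in which a nonzero action is played in region $i$. Define
$$
\xi_t=\frac{2\Delta\,a_t(y_t-p)}{p(1-p)},\qquad L_{v,t}=\prod_{\tau\le t}\big(1+\iota_\tau\xi_\tau\chi_v(z_\tau)\big),\qquad \bar L_t=2^{-d}\sum_vL_{v,t}.
$$
When $\iota_t=1$, the variable $\xi_t$ has mean zero given $(\mathcal H_{t-1},x_t,a_t)$, and its conditional variance is $\sigma^2=4\Delta^2/(p(1-p))\le18\Delta^2$. Thus $L_{v,t}^2(1+\sigma^2)^{-\sum_{\tau\le t}\iota_\tau}$ is a martingale, and
$$
\mathbb E_0L_{v,t}^2\le(1+\sigma^2)^N\le e^{d/3}\le2^{d/2}.
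$$

The process $\bar L_t$ is also a martingale. Its increment is $\iota_t\xi_t\,2^{-d}\sum_vL_{v,t-1}\chi_v(z_t)$. The point $z_t$ is uniform and independent of the past, and the characters $\chi_v$ are orthonormal. Integrating out $y_t$ and then bounding $\iota_t$ by $1$ gives
$$
\mathbb E_0(\bar L_t-\bar L_{t-1})^2\le\sigma^2\,4^{-d}\sum_v\mathbb E_0L_{v,t-1}^2\le18\Delta^2\,2^{-d/2}.
$$
Summing over $t$ and using $\Delta^2T\le2^{d/2-11}$, we get $\mathbb E_0(\bar L_T-1)^2\le1/64$.

Let $P_i$ be the law of the history in environment $(i,v)$, averaged over $v$. Let $n_i$ count the contexts in region $i$, and let $N_i$ count the nonzero actions played there. Define
$$
E_i=\{N_i<N,\ n_i\ge T/(2K)\}.
$$
On $E_i$, the variable $\bar L_T$ equals the likelihood ratio $dP_i/dP_0$. Hence
$$
P_i(E_i)\ge P_0(E_i)-\mathbb E_0|\bar L_T-1|\ge P_0(E_i)-\tfrac18. \tag{4}
$$

**The lower bound.** The regret under the null is $\Delta\sum_i\mathbb E_0N_i$. If this is at least $\Delta KN/4$, then $\mathrm{BR}_T\ge\Delta KN/8$.

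Otherwise, Markov's inequality gives $\frac1K\sum_iP_0(N_i\ge N)\le1/4$. Since $T\ge K^2d/\Delta^2\ge54K^2N$, Chebyshev's inequality gives $P_0(n_i<T/(2K))\le4K/T\le1/8$. Combining these with (4),
$$
\frac1K\sum_iP_i(E_i)\ge\frac12 .
$$
On $E_i$, action $0$ is played in region $i$ at least $T/(2K)-N\ge KN$ times. Each such play costs $\Delta$ in environment $(i,v)$. Thus $\mathrm{BR}_T\ge\Delta KN/4$.

In both cases, $\mathrm{BR}_T\ge\Delta KN/8\ge Kd/(864\Delta)$. ∎
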